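# When do many arms help? A Hessian index law for multi-marginal optimal transport bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp bounds on partially identified causal quantities are values of multi-marginal optimal transport (MOT) problems. Consider $K\ge3$ arms, $m$ units per arm, $n=Km$, and outcomes in the unit ball of $\mathbb R^d$. Gao, Ge and Qian showed that for $d\le4$, the lower bound on the mean squared norm of the average potential outcome is estimable at rate $\tilde O(n^{-1/2})$, whatever $K$ is. We study how far this extends to $C^2$ costs of the average.

First, every nonconvex cost has minimax risk at least $m^{-1/2}$, up to powers of $\log n$. For $K\ge m^{1/3}$, the parametric rate therefore holds exactly for convex costs. Second, suppose the Hessian has at most $p\ge1$ nonpositive eigenvalues everywhere and $p$ negative eigenvalues somewhere. For $K\ge m^{1/(p\vee4)}$, the minimax rate is $m^{-2/(p\vee4)}$ up to powers of $\log n$, and the plug-in estimator attains it. Thus the index $p$ replaces the dimension $d$, with no structural assumption on the marginals. Third, for $4\le p<d$, the exponent in the threshold $K\ge m^{1/p}$ is sharp.

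## 1 Introduction

In the potential outcome model, a unit has outcomes $Y(1),\dots,Y(K)\in\mathbb R^d$, and an experiment reveals one of them. The data determine the marginal laws but say nothing about their dependence. An expectation involving several outcomes is therefore known only up to an interval, whose endpoints are MOT values.

Gao, Ge and Qian (2024) study the estimation of these endpoints. Their main theorem concerns the smallest possible value of $\mathbb E\|\bar Y\|^2$, where $\bar Y=K^{-1}\sum_kY(k)$. For $d\le4$, their rate depends only on the total sample size, so spreading the units over more arms costs nothing. They leave open the minimax rates for other quadratic objectives and for general costs. We answer this question, up to logarithms, for generic smooth costs of $\bar Y$ when there are many arms.

### 1.1 Motivating example

In a two-level factorial experiment, a unit's main effect or interaction is, up to scale, $\tau=K^{-1}\sum_k\pm Y(k)$. The signs can be absorbed into the marginals. Suppose $r\ge4$ bounded responses are recorded in each of two years, so that $d=2r$ and $\tau=(\tau^{(1)},\tau^{(2)})$. The estimand $\mathbb E\langle\tau^{(1)},\tau^{(2)}\rangle$ measures whether individual effects persist. Up to an identified term, it is a sum of the covariances between treatment effects considered by Gao, Ge and Qian.

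This cost has full rank $2r$. Ignoring logarithms, our results give the following picture.

- For fixed $K\ge3$, no estimator of either endpoint beats $m^{-1/r}$.
- Once $K$ reaches $m^{1/r}$, the minimax rate is $m^{-2/r}$, so the exponent doubles.
- Further arms bring no further gain, although each adds $m$ observations.

### 1.2 Our approach

With many arms, a coupling can cancel fluctuations of $\bar Y$ down to size $1/K$. A minimizing coupling does so in the directions where the cost is convex, and only the remaining directions carry statistical difficulty.

The lower bound shows that this cancellation cannot go below scale $1/K$. At that scale, a single arm can make all the convex directions behave as concave ones.

### 1.3 Contributions

1. **A lower bound for every nonconvex $C^2$ cost** (Theorem 3.2). Suppose the Hessian has $p\ge1$ negative and $q$ positive eigenvalues at one point. Then for all $K\ge3$, the minimax risk is at least
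$$\max\{m^{-1/2},\ m^{-2/p},\ (K^qm)^{-2/(p+q)}\},$$
up to a factor of order $(\log n)^{3/2}$.

2. **An upper bound that matches it for many arms** (Theorem 3.1). If the Hessian has at most $p\ge1$ nonpositive eigenvalues everywhere, the plug-in error is $\tilde O(K^{-2}+m^{-2/(p\vee4)})$.

**Notation.** $B$ is the closed unit ball of $\mathbb R^d$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $d$ and the cost, and $\tilde O$ also hides powers of $\log n$. The *grand mean* of $K$ distributions is the average of their means.

### 1.4 Related works

#### 1.4.1 Partial identification

Aronow, Green and Lee (2014) derive sharp variance bounds for two arms. The closest work to ours is Gao, Ge and Qian (2024), whose sampling model we use. Their minimax lower bounds concern the squared norm and tend to zero as $K$ grows with $m$ fixed. Their nonparametric exponents are determined by $d$.

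#### 1.4.2 MOT

**Estimation.** For two marginals and $d>4$, the rate for the quadratic cost is $m^{-2/d}$ up to logarithms (Chizat et al., 2020; Niles-Weed and Rigollet, 2022; Manole and Niles-Weed, 2024). Kato and Wang (2026) refine the rates for transport distances under separation. Hundrieser, Staudt and Munk (2024) obtain faster rates when one marginal has low complexity, and Li and Chen (2025) obtain parametric rates for entropically regularized MOT. Our gain occurs for arbitrary bounded marginals, full-rank costs and no regularization.

**Signatures.** Pass (2012) bounds the dimension of optimal MOT supports by signatures of mixed derivatives. Nenna and Pegon (2023) use such signatures to study entropic bias. In Bayesian persuasion, Malamud and Schrimpf (2021) show that the Hessian controls the dimension of the set of optimal posterior means, extending work such as Rayo and Segal (2010). Lemma A.2 adapts that pooling idea.

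**Organization.** Section 2 sets up the problem, Section 3 states the bounds, and Section 4 lists what remains open. The appendices contain complete proofs.

## 2 MOT formulation and the index of a cost

Let $\ell$ be $C^2$ on a neighborhood of $B$. For laws $\mu=(\mu(1),\dots,\mu(K))$ on $B$ with set of couplings $\Gamma(\mu)$, put
$$\mathrm{MOT}_\ell(\mu)=\min_{\gamma\in\Gamma(\mu)}\mathbb E_\gamma\,\ell(\bar Y).$$
The identified set for $\mathbb E\,\ell(\bar Y)$ is $[\mathrm{MOT}_\ell(\mu),-\mathrm{MOT}_{-\ell}(\mu)]$.

We observe independent $Y_i(k)\sim\mu(k)$ for $i\le m$ and $k\le K$, and write $\hat\mu$ for the empirical marginals. Throughout, $K\ge3$ and $n=Km$. The minimax risk is
$$\mathcal R_\ell(K,m)=\inf_{\hat T}\sup_\mu\mathbb E\,|\hat T-\mathrm{MOT}_\ell(\mu)|.$$

### 2.1 The index

Let $\lambda_i$ be the minimum over $x\in B$ of the $i$-th smallest eigenvalue of $\nabla^2\ell(x)$. Set $\lambda_0=-\infty$ and $\lambda_{d+1}=\infty$. We say that $\ell$ has **index $p$** if
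$$\lambda_p<0<\lambda_{p+1}.$$
A cost has an index unless some $\lambda_i$ is zero. In particular, for any $\ell$, the cost $\ell+t\|x\|^2$ has an index for all but at most $d$ values of $t$.

**Table 1.** Summary of results, up to powers of $\log n$.

| Cost | Number of arms | Minimax risk |
|---|---|---|
| Convex | $K\ge m^{1/3}$ | at most $n^{-1/2}$ |
| Nonconvex | $K\ge3$ | at least $m^{-1/2}$ |
| Index $1\le p\le3$ | $K\ge m^{1/4}$ | $m^{-1/2}$ |
| Index $p\ge4$ | $K\ge m^{1/p}$ | $m^{-2/p}$ |
| Index $p\ge4$ | $K<m^{1/p}$ | at least $(K^{d-p}m)^{-2/d}$ |

### 2.2 Examples

**Example 2.1 (Size of a contrast).** The cost $\|x\|^2$ has index $0$. The upper endpoint of the same identified set corresponds to $-\|x\|^2$, which has index $d$.

**Example 2.2 (Covariances between effects).** For a nonsingular symmetric matrix $Q$, the index of $x^\top Qx$ is the number of negative eigenvalues of $Q$. Both endpoints in Section 1.1 have index $r$.

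## 3 Theoretical characterization of the estimation error

### 3.1 Upper bound

**Theorem 3.1.** Let $\mathrm{Err}=\mathbb E|\mathrm{MOT}_\ell(\hat\mu)-\mathrm{MOT}_\ell(\mu)|$. The following hold for all $\mu$, $K\ge3$ and $m\ge1$.

(a) If $\ell$ is convex on $B$, then $\mathrm{Err}\lesssim K^{-2}+n^{-1/2}$.

(b) If $1\le p\le d$ and $\lambda_{p+1}>0$, then
$$\mathrm{Err}\lesssim K^{-2}+\begin{cases}(\log n/m)^{1/2},&p<4,\\ (\log n)^{3/2}m^{-1/2},&p=4,\\ (\log n/m)^{2/p},&p>4.\end{cases}$$

*Proof sketch.* Part (a) follows quickly from classical vector balancing and is included for comparison.

For (b), we represent the population optimum by a latent variable of dimension $p$. We then split each empirical marginal along a dyadic partition of that variable. The grand means of the pieces are noisy in all $d$ directions, and leaving this noise uncorrected would give a term of order $1/K$, up to logarithms. A small joint reweighting of the arms reduces it to $K^{-2}$, which is what the sharp threshold requires. Appendix B.1 gives the proof.

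### 3.2 Lower bound

**Theorem 3.2.** Suppose that at some point of $B$, the Hessian of $\ell$ has at least $p\ge1$ negative and at least $q\ge0$ positive eigenvalues. Let $\Lambda=\min\{m,\log n\}$. For all $K\ge3$ and $m\ge1$,
$$\mathcal R_\ell(K,m)\gtrsim\Lambda^{-3/2}\max\left\{m^{-1/2},\ m^{-2/p},\ (K^qm)^{-2/(p+q)}\right\}.$$

*Proof sketch.* The model case is $\ell(u,w)=-\|u\|^2+\|w\|^2$. One arm can shift $w$ by any vector $v$ of length $O(1/K)$, and
$$\min_v\left\{\|w+v\|^2-\tfrac12\|v\|^2\right\}=-\|w\|^2 .$$
The subtracted term involves only that arm, so it does not affect the optimal coupling. The other arms thus face a concave cost on a slab with $p$ sides of constant length and $q$ sides of length $1/K$.

We pack $m$ sites into this slab, place a Bernoulli problem at each site, and solve the resulting MOT exactly. Priors with matching moments then hide its value. Appendix B.2 gives the proof.

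**Corollary 3.3.**

(i) The bound $\mathcal R_\ell(K,m)=\tilde O(n^{-1/2})$ holds uniformly over $K\ge m^{1/3}$ if and only if $\ell$ is convex on $B$.

(ii) If $\ell$ has index $p\ge1$ and $K\ge m^{1/(p\vee4)}$, then both the minimax risk and the worst-case plug-in risk equal $m^{-2/(p\vee4)}$ up to powers of $\log n$.

(iii) Suppose $\ell$ has index $p$ with $4\le p<d$, and fix $\kappa<1/p$. There is $\epsilon>0$ such that $\mathcal R_\ell(K,m)\ge m^{-2/p+\epsilon}$ for all large $m$ and all $3\le K\le m^\kappa$.

*Proof.* For (i), note that $K^{-2}\le n^{-1/2}$ when $K\ge m^{1/3}$. Conversely, a nonconvex cost has a negative Hessian eigenvalue somewhere, and Theorem 3.2 with $K=m$ excludes the parametric rate.

A cost of index $p$ satisfies the hypothesis of Theorem 3.1(b), and that of Theorem 3.2 with $q=d-p$. This gives (ii). It also gives (iii), because $(1+q\kappa)/d<1/p$. ∎

Since $\Lambda\le m$, Theorem 3.2 also shows that no nonconvex cost admits a uniformly consistent estimator as $K\to\infty$ with $m$ fixed.

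**Remark 3.4.** Gao, Ge and Qian state their bound for general forms $y^\top Ay$ with the nonparametric term capped at $\sum_k|a_{kk}|$. For $A=-\mathbf 1\mathbf 1^\top/K^2$, this would give error $O(n^{-1/2}+1/K)$, which Theorem 3.2 rules out at $K=m$. The argument for the cap needs a nonnegative objective. This issue does not affect their theorem for the squared norm.

## 4 Discussion

The parametric rate for the squared norm is a consequence of convexity. It fails even for the other endpoint of the same identified set. For a nonconvex cost with an index, many arms instead lower the effective dimension from $d$ to $p$. We leave three questions open.

- **Fewer arms.** We have not determined the rate for $K<m^{1/(p\vee4)}$. We conjecture that $(K^{d-p}m)^{-2/d}$ is correct, up to logarithms, when $p\ge4$.
- **Degenerate costs.** Theorem 3.2 covers every nonconvex $C^2$ cost, but Theorem 3.1(b) counts zero eigenvalues along with negative ones.
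- **Logarithms.** We have not optimized the powers of $\log n$. They become significant when $K$ is exponential in a power of $m$.

## Appendix A. Technical lemmas

Write $H=\sup_B\|\nabla^2\ell\|$. The first lemma uses the rounding argument of Bárány and Grinberg (1981). See Bárány (2024) for related rearrangement bounds.

**Lemma A.1 (Balancing).** Suppose $\mu(k)=\sum_a\pi_a\mu_a(k)$ are finite mixtures whose weights do not depend on $k$. Let $z_a$ be the grand mean of $\mu_a$. Then
$$\mathrm{MOT}_\ell(\mu)\le\sum_a\pi_a\ell(z_a)+Hd/K^2.$$

*Proof.* Couplings can be mixed, so it suffices to treat one component. Choose a coupling minimizing $V=\mathbb E\|S-\mathbb ES\|^2$, where $S=\sum_kY(k)$. Draw independent rows $Y,Y'$ from it, with sums $S,S'$, and put $u_k=Y(k)-Y'(k)$.

A vertex of $\{s\in[-1,1]^K:\sum_ks_ku_k=0\}$ has at most $d$ coordinates in $(-1,1)$. Rounding these independently and without bias shows that some sign vector satisfies $\|\sum_k\epsilon_ku_k\|^2\le4d$. Take the first such vector in a fixed order.

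Exchange the entries of $Y$ and $Y'$ wherever $\epsilon_k=-1$, and select one of the two resulting rows by a fair coin. The result is again a coupling, with sum $\frac12(S+S')\pm\frac12\sum_k\epsilon_ku_k$. Minimality gives $V\le V/2+d$, so $V\le2d$. Taylor expansion of $\ell$ at the grand mean finishes the proof. ∎

**Lemma A.2 (A latent variable of dimension $p$).** Suppose $p\ge1$ and $\lambda_{p+1}>0$. For every $\mu$, there are a coupling $Y$, a uniform variable $U$ on $(0,1)$ defined on the same space, and a map $x:(0,1)\to B$ such that
$$\mathbb E[\bar Y\mid U]=x(U),\qquad \mathbb E\,\ell(x(U))\le\mathrm{MOT}_\ell(\mu),\qquad \sum_I(\operatorname{diam}x(I))^p\lesssim1.$$
The last bound holds for every partition of $(0,1)$ into intervals $I$.

*Proof.* Consider the laws of $(X,Y)$ on $B^{K+1}$ for which $Y$ is a coupling of $\mu$ and $\mathbb E[\bar Y\mid X]=X$. They form a weakly compact set. Choose one minimizing $\mathbb E\,\ell(X)$. Since $X=\bar Y$ is allowed, the minimum is at most $\mathrm{MOT}_\ell(\mu)$.

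Let $T$ be the support of $X$. We claim that
$$\ell\big(\tfrac{a+b}2\big)\ge\tfrac12\big(\ell(a)+\ell(b)\big)\qquad(a,b\in T).\tag{1}$$
Suppose this fails for some $a,b$. Using $X$ and independent randomness, choose two disjoint events of equal positive probability on which $X$ is close to $a$ and to $b$, respectively. On their union, replace $X$ by its mean over that union. The new variable is still a conditional expectation of $\bar Y$, so it is feasible. For small enough neighborhoods it has lower cost, a contradiction.

Fix $y\in B$, and let $P_y$ project onto the span of orthonormal eigenvectors for the $p$ smallest eigenvalues of $\nabla^2\ell(y)$. This Hessian is positive definite on $\ker P_y$. By continuity, there is $r>0$ such that $z^\top\nabla^2\ell(y')z>0$ whenever $y'\in B$, $\|y'-y\|<r$ and $\|P_yz\|<r\|z\|$. By (1), any $a,b\in T$ within distance $r$ of $y$ must then satisfy $\|P_y(a-b)\|\ge r\|a-b\|$.

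That part of $T$ is therefore a Lipschitz image of a subset of $[-1,1]^p$. Extend the Lipschitz map to the cube and project its values onto $B$. Finitely many such neighborhoods cover $B$, and their number and radii depend only on $\ell$.

The cube is the image of a $1/p$-Hölder curve (Milne, 1980). Joining the resulting curves by segments gives $g:[0,1]\to B$ whose image contains $T$ and which satisfies $\|g(s)-g(t)\|^p\lesssim|s-t|$.

Let $F^{-1}$ be the quantile function of $V=\min g^{-1}(X)$. From $V$ and independent randomness, construct a uniform $U$ with $V=F^{-1}(U)$ almost surely. Then $x=g\circ F^{-1}$ satisfies $x(U)=X=\mathbb E[\bar Y\mid U]$. The diameter bound follows because $F^{-1}$ is monotone with values in $[0,1]$. ∎

The next lemma uses calibration weights in the spirit of Deville and Särndal (1992). Its error is of order $1/K$, and it needs no lower bound on any covariance matrix.

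**Lemma A.3 (Calibration).** Let $L\ge4$ and $0<t\le1$. Suppose arm $k$ supplies $L_k\in[L/2,2L]$ i.i.d. observations in $B$, independently across arms. Let $z$ be the population grand mean. There are data-dependent weights $\omega_{ki}\in[1-t,1+t]$ with $\sum_i\omega_{ki}=L_k$ for every $k$, such that
$$\mathbb E\Big\|\frac1K\sum_k\frac1{L_k}\sum_i\omega_{ki}Y_i(k)-z\Big\|^2\lesssim\frac1{(KLt)^2}.$$

*Proof.* Put $\alpha_k=L/L_k\le2$ and $u_{ki}=Y_{2i-1}(k)-Y_{2i}(k)$ for $i\le L_k/2$. Define
$$\zeta=\sum_{k,i}\alpha_k\big(Y_i(k)-\mathbb EY_i(k)\big),\qquad G=\sum_{k,i}\alpha_ku_{ki}u_{ki}^\top,\qquad\Sigma=\mathbb EG.$$
Since $2\lfloor L_k/2\rfloor\ge L_k/2$, we have $\operatorname{Cov}\zeta\preceq4\Sigma$.

Let $A=(\Sigma+I)^{-1/2}$, $Z=\|A\zeta\|$ and $W=\|(G-\Sigma)A\|_F$. Each of $Z$ and $W$ is the norm of a sum of independent centered terms of norm at most $16$. In both cases the total variance is at most $8\operatorname{tr}(A\Sigma A)\le8d$. Expanding fourth moments gives $\mathbb EZ^4+\mathbb EW^4\lesssim1$.

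Set $\rho=1+4Z^2/t^2$ and $b=(\Sigma+\rho I)^{-1}\zeta$. Diagonalizing $\Sigma$ gives
$$\|b\|^2\le Z^2/\rho\le t^2/4,\qquad\|A^{-1}b\|\le Z.$$
Give observations $2i-1$ and $2i$ of arm $k$ the weights $1-b^\top u_{ki}$ and $1+b^\top u_{ki}$. Give an unpaired observation weight $1$. These weights satisfy the constraints.

The error in the statement, multiplied by $KL$, equals
$$\zeta-Gb=\rho b-(G-\Sigma)b.$$
Its norm is at most $t/2+2Z^2/t+WZ$, whose second moment is $O(t^{-2})$. ∎

## Appendix B. Omitted proofs from Section 3

### B.1 Upper bound

**Proof of Theorem 3.1(a).** By Jensen's inequality and Lemma A.1, $\mathrm{MOT}_\ell$ is within $Hd/K^2$ of the value of $\ell$ at the grand mean. This holds for both $\mu$ and $\hat\mu$, and their grand means differ by at most $n^{-1/2}$ in expectation. ∎

**Proof of Theorem 3.1(b).** By duality (Kellerer, 1984), $\mathrm{MOT}_\ell$ is a supremum of linear functionals of the marginals. Hence $\mathbb E\,\mathrm{MOT}_\ell(\hat\mu)\ge\mathrm{MOT}_\ell(\mu)$.

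Moving one observation changes $\bar Y$ by at most $2/K$ on an event of mass $1/m$. The Efron–Stein inequality thus gives $\operatorname{Var}\mathrm{MOT}_\ell(\hat\mu)\lesssim1/n$. It remains to bound the bias from above. We combine Lemma A.3 with a dyadic scheme of the kind used for empirical Wasserstein distances (Fournier and Guillin, 2015).

*Step 1: labels.* Take $(Y,U,x)$ from Lemma A.2. Attach a label $U_{ki}$ to each observation so that the pairs $(Y_i(k),U_{ki})$ are independent, with the law of $(Y(k),U)$. Put
$$L_j=m2^{-j},\qquad t_j=3\sqrt{(\log n)/L_j}.$$
If $t_0>1/25$, the theorem is trivial. Otherwise let $J$ be the largest index with $t_J\le1/25$. Then $2^J\asymp m/\log n$ and $\sum_{j\le J}t_j\lesssim1$.

Let $\mathcal D_j$ be the partition of $(0,1)$ into dyadic intervals of length $2^{-j}$. Define
$$x_I=\mathbb E[\bar Y\mid U\in I],\qquad s_j^2=2^{-j}\sum_{I\in\mathcal D_j}(\operatorname{diam}x(I))^2.$$
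Lemma A.2 and Hölder's inequality give $s_j^2\lesssim2^{-2j/(p\vee2)}$.

Let $N_{kI}$ count the labels of arm $k$ that fall in $I$. Let $\mathcal E$ be the event that $|N_{kI}-L_j|\le t_jL_j$ for all $k$, all $j\le J$ and all $I\in\mathcal D_j$. There are at most $2n$ pairs $(k,I)$, so Chernoff's bound gives $\mathbb P(\mathcal E^c)\le4n^{-2}$.

*Step 2: nested weights.* Fix $I\in\mathcal D_j$ and condition on which labels fall in $I$. The corresponding observations are independent and identically distributed within each arm, with population grand mean $x_I$.

If the counts lie in $[L_j/2,2L_j]$, apply Lemma A.3 with parameters $L_j,t_j$. Call the weights $\omega^I_{ki}$ and the error vector $e_I$. Otherwise set $e_I=0$. Since $L_jt_j^2\ge1$,
$$\mathbb E\|e_I\|^2\lesssim t_j^2/K^2.\tag{2}$$

Put $\beta_j=1-20t_j$ for $j\le J$, and $r_I=\beta_j2^{-j}e_I$. On $\mathcal E$, define
$$w^j_{ki}=\beta_j\,\omega^I_{ki}\,L_j/N_{kI}\qquad\text{when }U_{ki}\in I\in\mathcal D_j.$$
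Then $1-23t_j\le w^j_{ki}\le1-17t_j$. Because $17\sqrt2>23$, these weights satisfy $1\ge w^0_{ki}\ge\dots\ge w^J_{ki}\ge0$. Moreover,
$$\frac1m\sum_{i:U_{ki}\in I}w^j_{ki}=\beta_j2^{-j},\qquad \frac1n\sum_{k,i:U_{ki}\in I}w^j_{ki}Y_i(k)=\beta_j2^{-j}x_I+r_I.\tag{3}$$
Set $w^{J+1}_{ki}=\beta_{J+1}=0$.

*Step 3: a common mixture.* For each $I\in\mathcal D_j$ with $j\le J$, form a piece of $\hat\mu(k)$ by giving mass $(w^j_{ki}-w^{j+1}_{ki})/m$ to each observation with label in $I$. By (3), this piece has the same total mass in every arm, namely
$$\pi_I=(\beta_j-\beta_{j+1})2^{-j}\asymp t_j2^{-j}.$$
The mass left over is $1-\beta_0=20t_0$ in every arm.

Let $z_I$ be the grand mean of the normalized pieces. Since $x_I$ is the average of $x_{I'}$ over the two children $I'$ of $I$, (3) gives
$$\pi_I(z_I-x_I)=r_I-\sum_{I'}r_{I'},$$
where the sum is empty at level $J$. By Lemma A.1 and Taylor's theorem, on $\mathcal E$ we have
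$$\mathrm{MOT}_\ell(\hat\mu)\le\sum_I\pi_I\ell(x_I)+\sum_I\nabla\ell(x_I)^\top\Big(r_I-\sum_{I'}r_{I'}\Big)+\frac H2\sum_I\frac{\|r_I-\sum_{I'}r_{I'}\|^2}{\pi_I}+O(t_0+K^{-2}).$$

*Step 4: the three sums.* Taylor expansion at $x_I$ gives
$$\ell(x_I)\le\mathbb E[\ell(x(U))\mid U\in I]+\tfrac H2(\operatorname{diam}x(I))^2.$$
So the first sum is at most $\mathrm{MOT}_\ell(\mu)+O(t_0+\sum_jt_js_j^2)$.

Summation by parts turns the second sum into
$$\nabla\ell(x_{(0,1)})^\top r_{(0,1)}+\sum_I\sum_{I'}\big(\nabla\ell(x_{I'})-\nabla\ell(x_I)\big)^\top r_{I'}.$$
Here $\|x_{I'}-x_I\|\le\operatorname{diam}x(I)$. By (2), its expected absolute value is
$$O\Big(t_0/K+\sum_jt_js_j/K\Big)=O\Big(t_0+K^{-2}+\sum_jt_js_j^2\Big).$$

By (2) again, the third sum has expectation $O(\sum_jt_j/K^2)=O(K^{-2})$.

The event $\mathcal E^c$ contributes $O(n^{-2})$. The bias is therefore at most a constant times
$$K^{-2}+t_0\sum_{j=0}^J2^{j(1/2-2/(p\vee2))}.$$
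Summing this series in the cases $p<4$, $p=4$ and $p>4$ proves the theorem. ∎

### B.2 Lower bound

#### B.2.1 Local coordinates

The eigenvalue hypothesis is an open condition, so it holds at an interior point $x_0$ of $B$. Choose a $d\times(p+q)$ matrix $M$ such that $f(z)=\ell(x_0+Mz)$ has
$$\nabla^2f(0)=\operatorname{diag}(-2I_p,2I_q).$$
Write $z=(u,w)$, and identify $v\in\mathbb R^q$ with $(0,v)$. If $q=0$, all the vectors $v$ below are zero. Put
$$\chi(v)=\nabla f(0)^\top v+\tfrac12\|v\|^2,\qquad F(z,v)=f(z+v)-\chi(v).$$

At the origin, $\nabla_vF=0$ and $\nabla_v^2F=I$. The implicit function theorem gives a $C^1$ solution $v(z)$ of $\nabla_vF=0$, with $v(u,w)=-2w+o(\|z\|)$.

Let $g(z)=F(z,v(z))$. Then $\nabla g(z)=\nabla f(z+v(z))$, so $g$ is $C^2$ and $\nabla^2g(0)=-2I$. Define
$$P(z,v)=F(z,v)-g(z),\qquad D(z,z')=g(z')+\nabla g(z')^\top(z-z')-g(z).$$

Fix $r>0$ small enough that the following hold for $\|z\|,\|z'\|\le r$ and $\|v\|\le3r$. The point $x_0+\frac32Mz$ lies in $B$, the map $\Psi(z)=(u,v(z))$ is $3$-Lipschitz, and
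$$\tfrac14\|v-v(z)\|^2\le P(z,v)\le\|v-v(z)\|^2,\qquad\|\nabla_zP(z,v)\|\le3\|v-v(z)\|,\tag{4}$$
$$\tfrac12\|z-z'\|^2\le D(z,z')\le2\|z-z'\|^2,\qquad-3\le\partial_1^2f(z+v)\le-1.\tag{5}$$
By the inverse function theorem, there is $c\in(0,r/2]$ such that $\Psi(\{\|z\|\le r/2\})$ contains $\{(u,v):\|u\|,\|v\|\le c\}$.

#### B.2.2 An exactly solvable family

For $0<h\le c$, choose $N$ distinct points $(u_j,v_j)\in h\mathbb Z^{p+q}$ with $\|u_j\|\le c$ and $\|v_j\|\le c/K$. The number of available points is
$$\gtrsim h^{-p}\max\{1,(Kh)^{-q}\}.\tag{6}$$
Choose *sites* $a_j$ with $\|a_j\|\le r/2$ and $\Psi(a_j)=(u_j,v_j)$. Distinct sites are at least $h/3$ apart.

Put $K'=K-1$ and $\eta=10^{-3}$, and let $e$ be the first coordinate vector. For $\theta\in[0,1]^{K'\times N}$, define marginals $\mu_\theta$ as follows.

- For $k\le K'$, draw $j_k$ uniformly from $[N]$, and then $\xi_k\sim\mathrm{Ber}(\theta_{kj_k})$. Set $z_k=a_{j_k}+\eta h\xi_ke$ and $Y(k)=x_0+(K/K')Mz_k$.
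- For the last arm, draw $j$ uniformly from $[N]$. Set $v=v_j$ and $Y(K)=x_0+KMv$.

All outcomes lie in $B$. For $k\le K'$, the outcome $Y(k)$ determines $(j_k,\xi_k)$. Write $\operatorname{avg}$ for the average over $k\le K'$, and put $\bar z=\operatorname{avg}z_k$ and $\bar\xi=\operatorname{avg}\xi_k$. Then $\ell(\bar Y)=f(\bar z+v)$.

Let $\phi_j(s)=f(a_j+v_j+s\eta he)$ for $s\in[0,1]$. By (5),
$$-3\eta^2h^2\le\phi_j''\le-\eta^2h^2,\qquad|\phi_j'|\lesssim h.\tag{7}$$

**Lemma B.1.** For every $\theta$,
$$\mathrm{MOT}_\ell(\mu_\theta)=\frac1N\sum_j\int_0^1\phi_j\big(\operatorname{avg}\mathbf 1\{\theta_{kj}>t\}\big)\,dt.$$

*Proof.* The right side is the cost of the coupling that gives all $K$ arms a common index $j$ and sets $\xi_k=\mathbf 1\{\theta_{kj}>t\}$, with $t$ uniform. We certify that this coupling is optimal.

Subtracting functions of single arms does not change the optimal couplings. We may therefore use the cost
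$$C(z_1,\dots,z_{K'},v)=f(\bar z+v)-\chi(v)-\operatorname{avg}g(z_k)=P(\bar z,v)+\operatorname{avg}D(z_k,\bar z).$$

*Rows with a common index.* If every arm has index $j$, then $C=\psi_j(\bar\xi)$, where $\psi_j$ differs from $\phi_j$ by an affine function. By (4), $\psi_j(0)=0$ and $0\le\psi_j(1)\le9\eta^2h^2$. With (7), this gives $|\psi_j'|\le12\eta^2h^2$.

We use the greedy prices of Edmonds (1970). Order the arms by decreasing $\theta_{kj}$. If arm $k$ has rank $i$, put
$$b_{kj}=K'\big[\psi_j(i/K')-\psi_j((i-1)/K')\big],\qquad\text{so that }|b_{kj}|\le12\eta^2h^2.$$
The increments of a concave function decrease, so
$$\psi_j(\bar\xi)\ge\operatorname{avg}b_{kj}\xi_k,\tag{8}$$
with equality on the rows of the proposed coupling. It now suffices to prove that every row satisfies
$$C\ge\operatorname{avg}b_{kj_k}\xi_k,\tag{9}$$
because the right side has the same expectation under all couplings.

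*General rows.* If $C>12\eta^2h^2$, then (9) is immediate, so assume otherwise. By (5), some $z_k$ lies within $5\eta h$ of $\bar z$. Hence $\|\bar z-a_j\|\le6\eta h$ for some $j$. By (4), $\|v-v(\bar z)\|\le7\eta h$, and so $\|v-v_j\|\le25\eta h<h$. Both $v$ and $v_j$ lie in $h\mathbb Z^q$, which forces $v=v_j$.

Move every arm to site $j$ by setting $z_k'=a_j+\eta h\xi_ke$. Put $\delta_k=\|a_{j_k}-a_j\|$ and $\Delta=\operatorname{avg}\delta_k^2$. Each nonzero $\delta_k$ is at least $h/3$. This gives three estimates.

1. For a moved arm, $\|z_k-\bar z\|\ge(1-21\eta)\delta_k$ and $\|z_k'-\bar z\|\le21\eta\delta_k$. So (5) gives $D(z_k,\bar z)\ge D(z_k',\bar z)+\frac25\delta_k^2$. Also,
$$\operatorname{avg}D(z'_k,\bar z)=\operatorname{avg}D(z_k',\bar z')+D(\bar z',\bar z)\ge\operatorname{avg}D(z_k',\bar z').$$

2. The segment from $\bar z$ to $\bar z'$ has length at most $3\Delta/h$ and stays within $6\eta h$ of $a_j$. On it, (4) gives $\|\nabla_zP(\cdot,v_j)\|\le54\eta h$. Thus $P(\bar z,v_j)\ge P(\bar z',v_j)-162\eta\Delta$.

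3. At most a fraction $9\Delta/h^2$ of the arms moved. Thus $\operatorname{avg}b_{kj}\xi_k\ge\operatorname{avg}b_{kj_k}\xi_k-216\eta^2\Delta$.

Combining these with (8),
$$C\ge\operatorname{avg}b_{kj_k}\xi_k+\big(\tfrac25-162\eta-216\eta^2\big)\Delta.$$
The coefficient of $\Delta$ is positive, which proves (9). ∎

#### B.2.3 Proof of Theorem 3.2

*Step 1: a parametric bound.* Take $N=1$, $h=c$ and $s=n^{-1/2}/4$. Compare $\theta\equiv\frac12$ with the parameter obtained by raising $\lfloor K'/2\rfloor$ entries by $s$ and lowering as many others by $s$.

Put $\alpha=\lfloor K'/2\rfloor/K'\in[\frac13,\frac12]$. By Lemma B.1 and (7), the two MOT values differ by
$$s\,[\phi_1(\alpha)+\phi_1(1-\alpha)-\phi_1(0)-\phi_1(1)]\gtrsim s.$$
The Kullback–Leibler divergence between the data laws is at most $4ns^2=1/4$. Le Cam's two-point method gives
$$\mathcal R_\ell(K,m)\gtrsim n^{-1/2}.\tag{10}$$
This proves the theorem for bounded $n$, so assume from now on that $n$ is large.

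*Step 2: three priors.* We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). Let $N\le m$, $\sigma=\sqrt{N/m}$ and $L=\lceil\Lambda\rceil+2$. For $Z\sim\mathrm{Bin}(L,\frac12)$, consider the variable
$$\tfrac12+\sigma\big(Z/L-\tfrac12\big).$$
Let $\Pi_0$ and $\Pi_1$ be its laws given that $Z$ is even and odd, respectively. Let $\Pi_2=\frac12(\Pi_0+\Pi_1)$.

Since $\sum_i(-1)^i\binom Lii^a=0$ for $a<L$, the three laws have the same moments of order below $L$. In particular, each has variance $\sigma^2/(4L)$. Under the prior associated with $\Pi_i$, the entries of $\theta$ are i.i.d. from $\Pi_i$.

*Step 3: the data laws are close.* The site labels and the last arm have laws that do not depend on $\theta$. Given the labels, the groups of bits belonging to different pairs $(k,j)$ are independent.

For a group of $R$ bits, the mixture density relative to fair bits is
$$\sum_{S\subseteq[R]}\mathbb E\big[(2\theta_{kj}-1)^{|S|}\big]\prod_{i\in S}(2\xi_i-1).$$
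By orthogonality and Cauchy–Schwarz, the squared total variation distance between any two of the three mixtures is at most $\sum_{a\ge L}\binom Ra\sigma^{2a}$.

Here $R\sim\mathrm{Bin}(m,1/N)$. So $\mathbb E\binom Ra\sigma^{2a}\le1/a!$, and this term vanishes for $a>m$. There are at most $n$ groups. The total variation distance between the full data laws is therefore at most
$$n\Big(\sum_{a=L}^m1/a!\Big)^{1/2}.$$
Either $L>m$ or $L\ge\log n$, so this is at most $1/4$ for large $n$.

*Step 4: the values are separated.* Put $G_i(t)=\Pi_i((t,1])$ and
$$\Phi(s)=\frac1N\sum_j\mathbb E\,\phi_j\big(\mathrm{Bin}(K',s)/K'\big).$$
By Lemma B.1, the mean MOT value under prior $i$ is $T_i=\int_0^1\Phi(G_i(t))\,dt$.

The second derivative of the Bernstein polynomial $\Phi$ is $K'(K'-1)$ times an average of second differences of the $\phi_j$ with step $1/K'$. Since $K'\ge2$, (7) gives $\Phi''\le-\eta^2h^2/2$. Hence
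$$T_2-\tfrac12(T_0+T_1)\ge\frac{\eta^2h^2}{16}\int_0^1(G_0-G_1)^2.$$
Between the atoms corresponding to $Z=i$ and $Z=i+1$, we have $|G_0-G_1|=2^{1-L}\binom{L-1}i$. Therefore
$$\int_0^1(G_0-G_1)^2=\frac\sigma L\,4^{1-L}\binom{2L-2}{L-1}\gtrsim\sigma L^{-3/2}.$$
So $T_2$ exceeds one of $T_0,T_1$ by a gap $\delta\gtrsim h^2\sigma L^{-3/2}$.

*Step 5: the values concentrate.* By Lemma B.1 and (7), the MOT value is $O(h/(KN))$-Lipschitz in each entry of $\theta$. By Efron–Stein, its variance under each prior is $O(h^2\sigma^2/(LKN))$.

Suppose $KNh^2\ge C_0\Lambda^2$ for a large constant $C_0$. Chebyshev's inequality then puts the value within $\delta/4$ of its prior mean with probability at least $7/8$.

We now apply the method of two fuzzy hypotheses (Tsybakov, 2009). Threshold any estimator midway between the two separated means. By Step 3, the two error probabilities of this test sum to at least $3/4$. Under one of the two priors, the estimator must then miss by at least $\delta/4$ with probability at least $1/4$. Thus
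$$\mathcal R_\ell(K,m)\gtrsim\Lambda^{-3/2}h^2\sqrt{N/m}\qquad\text{if }N\le m\text{ and }KNh^2\ge C_0\Lambda^2.\tag{11}$$

*Step 6: choice of scale.* First take $N=1$ and $h=c$. If $Kc^2\ge C_0\Lambda^2$, apply (11). Otherwise, (10) gives a bound of order $m^{-1/2}/\Lambda$. In both cases,
$$\mathcal R_\ell(K,m)\gtrsim\Lambda^{-3/2}m^{-1/2}.$$

Next put $\rho=\max\{m^{-1/p},(K^qm)^{-1/(p+q)}\}$. If $\rho^2\le m^{-1/2}$, we are done. Otherwise take $h=c'\rho$, where the constant $c'\le c$ is small enough that (6) provides $N=m$ sites. Then
$$KNh^2\gtrsim K\sqrt m\ge\sqrt n,$$
so the condition in (11) holds for large $n$. This gives $\mathcal R_\ell(K,m)\gtrsim\Lambda^{-3/2}\rho^2$ and completes the proof. ∎
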